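# UNDAMPED NEWTON METHODS FOR STRONGLY MONOTONE LINEAR COMPLEMENTARITY PROBLEMS: GLOBAL CONVERGENCE, OPTIMAL RATE, CYCLES

Claude

*Autonomous unpublished manuscript*

**Abstract**

An NCP-function turns a complementarity problem into a nonsmooth equation. Newton's method for this equation is usually made globally convergent by a line search or another safeguard. We show that, for strongly monotone linear problems, the choice of the NCP-function alone can achieve this. Let $\kappa$ bound a condition number of the problem (for quadratic programs, the usual one after a scalar rescaling). We construct explicit NCP-functions, depending on $\kappa$, for which the full-step method terminates at the solution from every starting point and in every dimension. Their global linear rates come arbitrarily close to $(\kappa-1)/(\kappa+1)$, and no function of Kummer's class pNCP has a smaller dimension-free rate on all problems with this bound. The dependence on $\kappa$ cannot be removed. Every function in pNCP admits a Newton cycle on some strongly monotone problem, and the Fischer–Burmeister function has an attracting cycle on a strictly convex quadratic program.

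**Keywords:** complementarity, NCP-functions, generalized Newton methods, global convergence, finite termination, lower bounds.

**2020 Mathematics Subject Classification:** 90C33, 49M15, 90C20, 65K15.

## 1 Introduction

Let $u,v:R^n\to R^n$ be affine. The linear complementarity problem (LCP)

$$u(x)\ge0,\quad v(x)\ge0,\quad \langle u(x),v(x)\rangle=0 \tag{1.1}$$

is equivalent to the system

$$g(u_i(x),v_i(x))=0,\qquad i=1,\dots,n, \tag{1.2}$$

whenever $g$ is an NCP-function, i.e. has the zero set $\{(s,t)\ge 0: st=0\}$.

Kummer [14] investigated which properties of $g$ matter when (1.2) is solved by Newton's method. He singled out a class pNCP of positively homogeneous functions, which contains $\min\{s,t\}$ and the Fischer–Burmeister function $s+t-\sqrt{s^2+t^2}$, cf. [9]. For this class he described the Newton step and the local regularity conditions. He also proved that all Newton matrices are regular if the problem is strongly monotone [14, Theorem 4.4]. The undamped iteration is then defined for every starting point. We ask whether $g$ can be chosen so that it also converges.

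The known answers concern mainly the min-function. The method then converges globally under M-matrix type hypotheses [1, 13] or under smallness conditions on the matrix [4, 15, 18]. It may cycle for P-matrices [5, 11] and even for symmetric positive definite matrices [3, 7]. To cover arbitrary condition numbers, one modifies the method by line searches [8, 19], regularization [2], auxiliary subproblems [7] or random choices [12]. We keep the method and change only $g$.

Two observations make this possible.

(i) After one step, each pair $(u_i,v_i)$ lies on a line through the origin. By homogeneity, the next line depends only on the present one and on the side of the origin where the pair lies. So $g$ acts as a rule for turning lines.

(ii) Strong monotonicity is a single quadratic inequality, summed over $i$. Hence convergence in all dimensions can be derived from an inequality in the plane.

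For $0<\lambda<1$, let $\mathcal L(\lambda)$ consist of all injective affine maps $z=(u,v)$, in all dimensions, whose increments satisfy

$$2\langle\Delta u,\Delta v\rangle\ge\tau\,(\|\Delta u\|^2+\|\Delta v\|^2),\qquad \tau=\sqrt{1-\lambda^2}. \tag{1.3}$$

The union of these classes is the set of all strongly monotone LCP's. We regard $\kappa=(1+\lambda)/(1-\lambda)$ as the condition number of $\mathcal L(\lambda)$. After a scalar rescaling of $u$, this class contains every quadratic program over $x\ge0$ whose Hessian is positive definite with condition number at most $\kappa$.

In §2, we describe the action of a Newton step in terms of lines.

In §3, we construct, for each $\lambda$ and each $\theta>\lambda$ close to $\lambda$, a function $g\in$ pNCP with the following property. On all of $\mathcal L(\lambda)$, every sequence of full Newton steps converges with rate $\theta$ and terminates at the solution (Theorem 3.3). Linear convergence persists for slightly inexact steps and slightly nonlinear data (Theorem 3.4).

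In §4, we show that no $g\in$ pNCP has a dimension-free rate below $\lambda$ on $\mathcal L(\lambda)$. Thus the infimum of the attainable rates is exactly

$$\lambda=\frac{\kappa-1}{\kappa+1}.$$

For symmetric $g$, the same holds on quadratic programs. This number is also the contraction factor of the classical projection method. So our results determine what Newton's method can do, but they give no worst-case advantage in rate over first-order methods.

In §5, we prove that no single $g\in$ pNCP serves for all $\lambda$.

Combining a sector inequality like (1.3) with a storage function is a standard device of control theory, cf. [20] and, for optimization methods, [16]. Finite termination near a solution of an LCP goes back to [10]. The examples of §§4–5 extend the cyclic shift example of [11], which corresponds to the min-function. Chains of growing length are familiar from lower bounds for gradient methods [17].

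**Example.** Let $u(x)=x$ and $v(x)=Mx+q$ with $M$ symmetric and positive definite. A Newton step minimizes

$$\tfrac12\langle x,Mx\rangle+\langle q,x\rangle+\tfrac12\sum_i w_ix_i^2$$

with weights $w_i\in[0,\infty]$ determined by $g$, cf. [14, §5]. The min-function jumps to $w_i=\infty$ if $u_i<0$ and to $w_i=0$ if $v_i<0$. Our functions change the weights gradually. In the limit $\theta\downarrow\lambda$, their rule becomes

$$w_i^{new}=\frac{w_i+\tau}{\lambda^2}\ \text{ if } u_i<0,\qquad \frac1{w_i^{new}}=\frac{1/w_i+\tau}{\lambda^2}\ \text{ if } v_i<0 .$$

For $\theta>\lambda$, the rule reaches $\infty$ or $0$ after finitely many repetitions.

**Notations.** Norms are Euclidean. We write $\sigma=(s,t)$ for points of $R^2$ and $z_i=(u_i,v_i)$. Further,

$$E_-=\{s\le0\le t\},\qquad E_+=-E_-,\qquad E=E_-\cup E_+ .$$

The residual $\operatorname{res}(x)$ is the norm of the vector with components $\min\{u_i(x),v_i(x)\}$. A function $g$ is symmetric if $g(s,t)=g(t,s)$.

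## 2 The action of a Newton step

### NCP-functions

By pNCP we denote the class of locally Lipschitz, positively homogeneous NCP-functions $g$ with the following properties. The set $\Theta$ of points near which $g$ is $C^1$ is dense and contains $g^{-1}(0)\setminus\{0\}$, and $Dg\ge0$, $Dg\ne0$ on $\Theta$. The definition in [14] also includes a piecewise smoothness requirement. Our negative results do not need it, and the functions of §3 are $C^1$ off the diagonal, like the min-function.

Let $\partial g(\sigma)$ be the convex hull of all limits of gradients $Dg(\sigma')$ as $\sigma'\to\sigma$ in $\Theta$. This map is bounded, has a closed graph and is constant on open rays. In particular, $\partial g(\sigma)\subset\partial g(0)$. As in [14, (4.13), (4.14)], we have

$$a,b\ge0,\quad a+b>0,\quad as+bt=g(\sigma)\qquad\text{for all }(a,b)\in\partial g(\sigma). \tag{2.1}$$

Indeed, Euler's identity passes to limits. It bounds the gradients away from zero except near the positive half-axes, where $g$ is $C^1$ with nonzero gradient. Moreover, $Dg(0,1)=(a_0,0)$ with $a_0>0$. Hence $g<0$ on the connected set $R^2\setminus R^2_+$.

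For affine $z$, identity (2.1) turns the Newton equation for (1.2) into Kummer's weighted equation

$$a_iu_i(x^{k+1})+b_iv_i(x^{k+1})=0,\qquad (a_i,b_i)\in\partial g(z_i(x^k)). \tag{2.2}$$

Every sequence satisfying (2.2) is called a *Newton sequence*.

### The problem classes

Put

$$Q(s,t)=\tau^2(s^2+t^2)-2\tau st=(s-\tau t)^2-\lambda^2s^2 . \tag{2.3}$$

Then (1.3) means $\sum_iQ(\Delta z_i)\le0$. For $z\in\mathcal L(\lambda)$, the map $u$ is bijective, and $v=Mu+q$ with $\|I-\tau M\|\le\lambda$. So $M$ is positive definite, and (1.1) has exactly one solution $x^*$, cf. [6].

Let $H$ be symmetric with spectrum in $[\mu,\kappa\mu]$, where $\mu>0$ and $\kappa>1$. The program $\min\{\frac12\langle x,Hx\rangle+\langle q,x\rangle: x\ge0\}$ is described by

$$u(x)=\mu\sqrt\kappa\,x,\qquad v(x)=Hx+q. \tag{2.4}$$

This problem lies in $\mathcal L(\lambda)$ with $\lambda=(\kappa-1)/(\kappa+1)$ and $\tau=2\sqrt\kappa/(\kappa+1)$.

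**Lemma 2.1.** (*regularity and error bounds*) *Let $z\in\mathcal L(\lambda)$, $a_i,b_i\ge0$ and $a_i+b_i=1$. Then the system $a_iu_i+b_iv_i=0$ has exactly one solution $x^+$. For every $x$,*

$$\|z(x^+)-z(x)\|\le\frac2\tau\big\|\big(a_iu_i(x)+b_iv_i(x)\big)_i\big\|,\qquad \|z(x)-z(x^*)\|\le\frac2\tau\operatorname{res}(x).$$

**Proof.** Suppose that, for each $i$, some convex combination of $\Delta u_i$ and $\Delta v_i$ equals $e_i$. If $\Delta u_i\Delta v_i>0$, one of the two factors has modulus at most $|e_i|$. So $\Delta u_i\Delta v_i\le|e_i|\,\|\Delta z_i\|$ in every case, and (1.3) gives $\|\Delta z\|\le2\|e\|/\tau$. This proves the regularity of the system (take $e=0$) and the first estimate.

For the second one, put $e_i=\min\{u_i(x),v_i(x)\}$. Both $z_i(x)-e_i(1,1)$ and $z_i(x^*)$ lie on the nonnegative half-axes, so their difference belongs to $E$. Hence a convex combination of the two components of $z_i(x)-z_i(x^*)$ equals $e_i$. ∎

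### Slopes

For $0\le w<\infty$ let $\ell(w)=\{t=-ws\}$, and let $\ell(\infty)=\{s=0\}$. These lines cover $E$, and we call $w$ the *slope*. Equation (2.2) says that $z_i(x^{k+1})\in\ell(a_i/b_i)$. For $w\in[0,\infty]$ define

$$\Phi_\pm(w)=\{a/b:(a,b)\in\partial g(\sigma)\},\qquad\text{where } 0\ne\sigma\in\ell(w)\cap E_\pm .$$

These are the possible next slopes of a nonzero pair on $\ell(w)$.

**Lemma 2.2.** (*turning of the lines*) *Let $g\in$ pNCP.*

(i) *The maps $\Phi_\pm$ have closed graphs in $[0,\infty]^2$, and their values are nonempty intervals.*

(ii) *$\Phi_-(\infty)=\{\infty\}$ and $\Phi_+(0)=\{0\}$. In all other cases, the elements of $\Phi_-(w)$ are larger than $w$ and those of $\Phi_+(w)$ are smaller than $w$.*

(iii) *Every sequence with $w_{m+1}\in\Phi_+(w_m)$ tends to $0$. There is a constant $C_g$ such that every sequence with $w_{m+1}\in\Phi_-(w_m)$, $m\ge0$, satisfies $\sum_{m\ge1}1/w_m\le C_g$.*

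**Proof.** Statement (i) follows from the properties of $\partial g$. On the positive half-axes, (ii) follows from $as+bt=0$. Elsewhere in $E\setminus\{0\}$ it follows from $as+bt=g(\sigma)<0$.

A $\Phi_+$-sequence decreases to some $w$ with $w\in\Phi_+(w)$, so $w=0$. Next consider $(a,b)=Dg(-1/w,1)$ as $w\to\infty$. Then $a\to a_0$ and $b=g(-1/w,1)+a/w=o(1/w)$. Thus

$$1/w'=o(1/w)\qquad\text{for } w'\in\Phi_-(w),\ w\to\infty. \tag{2.5}$$

So $w'\ge2w$ for all $w$ beyond some $W>0$. On $[0,W]$, compactness gives $w'\ge w+d$ with some $d>0$. These two bounds yield $C_g$. ∎

### Passing to quadratic programs

**Lemma 2.3.** (*symmetrization*) *Let $z\in\mathcal L(\lambda)$ have dimension $n$, and let $\kappa=(1+\lambda)/(1-\lambda)$. There are a symmetric $(2n,2n)$-matrix $H$ with spectrum in $[\kappa^{-1/2},\kappa^{1/2}]$ and a vector $q$ such that*

$$H\,(u(x),v(x))+q=(v(x),u(x))\qquad\text{for all }x .$$

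*If $g$ is symmetric and $x^k$ is a Newton sequence for $z$, then $y^k=(u(x^k),v(x^k))$ is a Newton sequence for the problem $(y,Hy+q)$, with residuals $\sqrt2\operatorname{res}(x^k)$.*

**Proof.** Inequality (1.3) is equivalent to $\|\Delta u-\Delta v\|\le\omega\|\Delta u+\Delta v\|$, where $\omega=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Hence $u-v=C(u+v)+d$ with $\|C\|\le\omega$. Define $S$ on $R^{2n}$ by

$$S(e,e)=(Ce,-Ce),\qquad S(e,-e)=(C^Te,C^Te).$$

Then $S$ is symmetric and $\|S\|\le\omega$. The vectors $y=(u,v)$ and $y'=(v,u)$ satisfy $y-y'=S(y+y')+(d,-d)$. Solving for $y'$ gives $y'=Hy+q$ with $H=(I+S)^{-1}(I-S)$, and this matrix has the stated spectrum. The pairs of the new problem are $(u_i,v_i)$ and $(v_i,u_i)$, which proves the last assertion. ∎

## 3 NCP-functions with global convergence

### Construction

Fix $\lambda$ and $\theta$ such that

$$0<\lambda<\theta<1,\qquad\theta\le\lambda(1+\theta^2). \tag{3.1}$$

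The last inequality holds for $\theta$ close to $\lambda$, and it is automatic if $\lambda\ge\frac12$. Define the linear forms

$$P(s,t)=(\theta-\lambda)t-\theta\tau s,\qquad R(s,t)=(1-\theta\lambda)t-\tau s .$$

Expanding the squares shows, for every real $\theta$, that

$$R^2-P^2=(1-\theta^2)\,Q. \tag{3.2}$$

We use the constants

$$\rho_0=\frac{\theta-\lambda}{1-\theta\lambda},\qquad K=\frac{\lambda\tau}{1-\theta\lambda},\qquad\gamma=\frac{\theta^2}{1-\theta^2}.$$

By (3.1), we have $0<\rho_0\le\theta^3$ and $K\ge\theta\tau$. Also $K\ge\lambda$, because $\tau\ge1-\lambda^2\ge1-\theta\lambda$.

On $E_-\setminus\{0\}$ the form $R$ is positive, and $\rho=P/R$ varies from $\rho_0$ (at $s=0$) to $\theta$ (at $t=0$). For $\rho_0\le r\le\theta$, the form

$$L_r:=rR-P=\tau(\theta-r)s+(1-\theta\lambda)(r-\rho_0)t$$

is nonzero and has nonnegative coefficients. In particular $L_{\rho_0}=(1-\theta^2)Ks$, whence

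$$\theta^2P-\rho_0R=(1-\theta^2)(K|s|-P)\qquad\text{on }E_-. \tag{3.3}$$

Throughout this section, $g$ is the symmetric function given by

$$g(s,t)=\min_{\rho_0\le r\le\theta^3}r^\gamma L_r(s,t)\qquad\text{for } s\le t. \tag{3.4}$$

**Lemma 3.1.** *The function $g$ belongs to pNCP and is $C^1$ off the diagonal. For $s<t$, its gradient is $r^\gamma DL_r$, where*

$$r=\rho_0\ \text{ if } s\ge0,\qquad r=\max\{\rho_0,\theta^2\rho\}\ \text{ if }\sigma\in E_-,\qquad r=\theta^3\ \text{ if } t\le0. \tag{3.5}$$

*Moreover, $|as+bt|\le(a+b)\,|\min\{s,t\}|$ for all $\sigma$ and all $(a,b)\in\partial g(\sigma)$.*

**Proof.** The derivative of $r^\gamma L_r$ with respect to $r$ is

$$(\gamma+1)r^{\gamma-1}(rR-\theta^2P).$$

It has the sign of $L_{r'}(\sigma)$, where $r'=r/\theta^2\in(\rho_0,\theta]$. Let $s\le t$ and $\sigma\neq0$. If $s\ge0$, this sign is positive. If $t\le0$, it is negative for $r'<\theta$. On $E_-$ it is the sign of $r'-\rho$.

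So the minimizer in (3.4) is unique, is given by (3.5), and depends continuously on $\sigma$. Therefore $g$ is $C^1$ for $s<t$ with the stated gradient, which is nonnegative, nonzero and bounded.

Put $c=\rho_0^\gamma(1-\theta^2)K$. Then $g=cs$ for $0\le s\le t$, and $g\le cs<0$ for $s<0$, $s\le t$. Hence $g\in$ pNCP.

Finally, let $m=\min\{s,t\}$. If $m<0$, then $(a+b)m\le as+bt=g(\sigma)<0$. If $m\ge0$, then $as+bt=(a+b)m$. ∎

Thus $g$ is a multiple of the min-function near the positive half-axes. For computing a step, only the coefficients of $L_r$ are needed, since the factor $r^\gamma$ cancels in (2.2).

### An inequality in the plane

Define a symmetric function $\chi$ on $E$ by

$$\chi(\sigma)=\min\{P(\sigma),K|s|\}\qquad\text{for }\sigma\in E_- .$$

It is Lipschitz on $E$ and satisfies

$$\theta\tau\,|\min\{s,t\}|\le\chi(\sigma)\le K\,|\min\{s,t\}|. \tag{3.6}$$

**Lemma 3.2.** (*one pair, one step*) *Let $\sigma\in E$ and $(a,b)\in\partial g(\sigma)$. Then every $\sigma'=(s',t')$ with $as'+bt'=0$ satisfies*

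$$\theta^{-2}\chi(\sigma')^2\le\chi(\sigma)^2+Q(\sigma'-\sigma). \tag{3.7}$$

**Proof.** On $E_-$ we have $0\le P\le\theta R$, so (3.2) gives $Q\ge R^2\ge\theta^{-2}P^2$. By symmetry,

$$Q\ge\theta^{-2}\chi^2\qquad\text{on }E. \tag{3.8}$$

Since $g$, $\chi$ and $Q$ are symmetric, we may assume $\sigma\in E_-$. Note that $\sigma'\in E$.

*Case 1.* Let $\sigma=0$ or $\sigma'\in E_+$. On $E$, the form $Q$ is a polynomial in $|s|,|t|$ with positive coefficients. Since $-\sigma\in E_+$, we obtain $Q(\sigma'-\sigma)\ge Q(\sigma')$. Now (3.8) yields (3.7).

In the remaining cases, $\sigma\ne0$ and $\sigma'\in E_-$. We write $P,R,\rho$ for the values at $\sigma$ and $P',R'$ for those at $\sigma'$.

*Case 2.* Let $\theta^2\rho\ge\rho_0$. Then $\chi(\sigma)=P=\rho R$ by (3.3), and $P'=\theta^2\rho R'$ by (3.5). Identity (3.2) gives

$$\begin{aligned}(1-\theta^2)\,Q(\sigma'-\sigma)&=(R'-R)^2-\rho^2(\theta^2R'-R)^2\\&=(1-\theta^2\rho^2)(R'-R)^2+(1-\theta^2)\rho^2(\theta^2R'^2-R^2).\end{aligned}$$

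The first term in the last line is nonnegative. The second one equals $(1-\theta^2)(\theta^{-2}P'^2-P^2)$. Since $\chi(\sigma')\le P'$, inequality (3.7) follows.

*Case 3.* Let $\theta^2\rho<\rho_0$. Then $r=\rho_0$, so $s'=0$ and $\chi(\sigma')=0$. By (3.3), we have $\chi(\sigma)=K|s|\ge\lambda|s|$. By (2.3), we have $Q(\sigma'-\sigma)\ge-\lambda^2s^2$. So the right-hand side of (3.7) is nonnegative. ∎

### Convergence

For $y\in E^n$ put $\Psi(y)=\big(\sum_i\chi(y_i)^2\big)^{1/2}$.

**Theorem 3.3.** (*global convergence without damping*) *Assume (3.1) and define $g$ by (3.4). Let $z\in\mathcal L(\lambda)$, and let $x^k$ be any Newton sequence with any starting point.*

(i) *For all $k\ge1$,*

$$\Psi(z(x^{k+1}))\le\theta\,\Psi(z(x^k)) \tag{3.9}$$

*and*

$$\frac\tau2\,\|z(x^k)-z(x^*)\|\le\operatorname{res}(x^k)\le\frac{3\,\theta^{k-1}}{\tau(1-\theta\lambda)}\operatorname{res}(x^0).$$

(ii) *The sequence reaches $x^*$ after finitely many steps. More precisely, let $\delta$ be the smallest positive component of $z(x^*)$, with $\delta=\infty$ if there is none. Then $x^{k+1}=x^*$ as soon as*

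$$\|z(x^k)-z(x^*)\|\le\tfrac13(\theta-\lambda)(1-\theta\lambda)\,\delta .$$

**Proof.** (i) For $k\ge1$, all pairs $z_i(x^k)$ belong to $E$. Apply Lemma 3.2 to $\sigma=z_i(x^k)$ and $\sigma'=z_i(x^{k+1})$, and sum over $i$. The sum of the $Q$-terms is nonpositive by (1.3). This proves (3.9).

By (3.6), it follows that

$$\operatorname{res}(x^k)\le\frac K{\theta\tau}\,\theta^{k-1}\operatorname{res}(x^1)\le\frac{\theta^{k-1}}{1-\theta\lambda}\operatorname{res}(x^1).$$

Lemma 2.1 and the last assertion of Lemma 3.1 give

$$\|z(x^{k+1})-z(x^k)\|\le\frac2\tau\operatorname{res}(x^k)\qquad\text{for all }k\ge0. \tag{3.10}$$

Hence $\operatorname{res}(x^1)\le(3/\tau)\operatorname{res}(x^0)$. The remaining inequality is contained in Lemma 2.1.

(ii) It suffices to show that $x^*$ solves the Newton equation at $x^k$. If $z_i(x^*)=0$, then $x^*$ satisfies equation $i$ for all weights.

Let $z_i(x^*)=(0,t^*)$ with $t^*\ge\delta$, and write $z_i(x^k)=(s,t)$. Then $|s|\le t^*/3$ and $t\ge2t^*/3$. Since $K\le1/(1-\theta\lambda)$, we also have $K|s|\le(\theta-\lambda)t$. So either $s\ge0$, or $s<0$ and $K|s|\le P$. In both cases (3.3) and (3.5) give $r=\rho_0$. Equation $i$ then reads $u_i=0$, and $x^*$ satisfies it. The case $u_i(x^*)>0$ is symmetric. ∎

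**Remarks.**

(i) For the quadratic programs (2.4) with $\kappa\ge3$, one may take $\theta=\kappa/(\kappa+1)$. The exact solution is then found after

$$O\big(\kappa\log\big(\kappa\,(1+\operatorname{res}(x^0)/\delta)\big)\big)$$

steps, with an absolute constant. Strict complementarity is not required.

(ii) If $\lambda$ is unknown, start with $\lambda=\frac12$ and always take $\theta=(1+\lambda)/2$. Whenever (3.9) fails, halve $\tau$ and continue from the current point. For a strongly monotone LCP this happens only finitely often. After the last change, (3.9) forces convergence, and the proof of (ii) gives termination.

### Inexact steps and nonlinear data

Now let $z\in C^1$, and suppose that every linearization $\xi\mapsto z(x)+Dz(x)\xi$ belongs to $\mathcal L(\lambda)$. Given $x^k$, let $\xi^k$ be an exact Newton correction for (1.2), and put

$$y^{k+1}=z(x^k)+Dz(x^k)\xi^k .$$

**Theorem 3.4.** (*stability*) *For each $\theta'\in(\theta,1)$ there are $\nu>0$ and $C$, depending only on $\lambda,\theta,\theta'$, with the following property. Every sequence $x^k$ such that*

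$$\|z(x^{k+1})-y^{k+1}\|\le\nu\operatorname{res}(x^k)\qquad\text{for all }k \tag{3.11}$$

*satisfies $\operatorname{res}(x^k)\le C\theta'^{\,k}\operatorname{res}(x^0)$. Condition (3.11) holds for the exact method $x^{k+1}=x^k+\xi^k$ if*

$$\|(Dz(x')-Dz(x))\xi\|\le\tfrac12\nu\tau\,\|Dz(x)\xi\|\qquad\text{for all }x,x',\xi .$$

**Proof.** Let $y^0$ be a point of $E^n$ nearest to $z(x^0)$. Then $y^k\in E^n$ for all $k$. Put $\psi_k=\Psi(y^k)$ and $e_k=\|z(x^k)-y^k\|$. By (3.6),

$$\operatorname{res}(x^k)\le\frac{\psi_k}{\theta\tau}+e_k,\qquad e_0\le\operatorname{res}(x^0),\qquad\psi_0\le2K\operatorname{res}(x^0). \tag{3.12}$$

Fix $k$. Define $\hat z\in E^n$ by replacing each pair $z_i(x^k)$ by $0$ if it lies on the diagonal, and by its nearest point in $E$ otherwise. Then $\|\hat z-z(x^k)\|\le\sqrt2\,e_k$, and $\partial g(z_i(x^k))\subset\partial g(\hat z_i)$ by (3.5). Lemma 3.2 therefore gives

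$$\theta^{-2}\psi_{k+1}^2\le\Psi(\hat z)^2+\sum_iQ(y_i^{k+1}-\hat z_i).$$

The vector $d=y^{k+1}-z(x^k)$ satisfies $\sum_iQ(d_i)\le0$. By (3.10), applied to the linearization, it also satisfies $\|d\|\le(2/\tau)\operatorname{res}(x^k)$. Hence, with constants $C_j$ depending only on $\lambda$ and $\theta$,

$$\theta^{-2}\psi_{k+1}^2\le(\psi_k+C_1e_k)^2+C_1e_k(\psi_k+e_k)\le(\psi_k+C_2e_k)^2 .$$

Put $V_k=\psi_k+C_2e_k$. Then $\psi_{k+1}\le\theta V_k$, and (3.11), (3.12) yield $V_{k+1}\le(\theta+C_3\nu)V_k$. Choose $\nu=(\theta'-\theta)/C_3$ and use (3.12) once more.

The last assertion follows by integrating $Dz$ along the step and using the bound for $\|d\|$. ∎

Some restriction on the nonlinearity is necessary. If $n=1$ and $u$ is large, the method reduces to the classical Newton method for $v=0$, which may cycle for a smooth, strongly increasing $v$.

## 4 The optimal rate

We construct a chain of pairs in which a wrong sign is passed on by one position in each step.

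**Theorem 4.1.** (*lower bound for all of pNCP*) *Let $g\in$ pNCP and $0<\alpha<\lambda<1$. There are $c>0$ and $n_0$ such that, for every $n\ge n_0$, some $n$-dimensional problem in $\mathcal L(\lambda)$ has a Newton sequence with*

$$\operatorname{res}(x^k)\ge c\,\alpha^k\operatorname{res}(x^0)>0\qquad\text{for }0\le k\le n-n_0 .$$

*All pairs $z_i(x^k)$ lie in $E\setminus\{0\}$. So the sequence is determined by $x^0$ if $g$ is $C^1$ near this set.*

**Proof.** *Step 1: coordinates.* For $0<\eta<\lambda$ put

$$A(s,t)=(\lambda-\eta)t+\eta\tau s,\qquad B(s,t)=(1-\eta\lambda)t-\tau s .$$

These forms are linearly independent. Identity (3.2), with $\eta$ in place of $\theta$, gives $B^2-A^2=(1-\eta^2)Q$. The form $B$ is positive on $E_-\setminus\{0\}$ and negative on $E_+\setminus\{0\}$. The line $\ell(w)$ has the equation $A=p(w)B$, where

$$p(w)=\frac{(\lambda-\eta)w-\eta\tau}{(1-\eta\lambda)w+\tau}.$$

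This function increases from $p(0)=-\eta$ to $p_\infty=(\lambda-\eta)/(1-\eta\lambda)$ and vanishes at $\bar w=\eta\tau/(\lambda-\eta)$. The map $\eta\mapsto\bar w$ is an increasing bijection from $(0,\lambda)$ onto $(0,\infty)$. Choose $\varepsilon>0$ such that $\bar w<\varepsilon$ implies $p_\infty>\max\{\alpha,\eta\}$.

*Step 2: slopes.* Start with the slope $\infty$ and apply $\Phi_+$ until the value falls below $\varepsilon$ for the first time. By Lemma 2.2 this takes a finite number $h\ge1$ of steps. Afterwards apply $\Phi_-$ forever. We obtain slopes $w_m$, indexed by all integers, with $w_m=\infty$ for $m\le-h$ and

$$w_{m+1}\in\Phi_+(w_m)\ \text{ for }-h\le m\le-1,\qquad w_{m+1}\in\Phi_-(w_m)\ \text{ otherwise}. \tag{4.1}$$

Fix $\eta$ such that $w_0<\bar w<\min\{\varepsilon,w_1\}$, and put $p_m=p(w_m)$. Then

$$-p_\infty<p_0<0,\qquad0<p_m\le p_\infty\ \text{ for }m\ne0 .$$

Since $p_\infty-p(w)=O(1/w)$, Lemma 2.2 (iii) shows that $\prod_{m\ge1}(p_m/p_\infty)>0$.

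*Step 3: signs.* For $\beta>p_\infty$ define

$$\zeta_m=1+\sum_{j\ge1}\beta^{-j}p_{m+1}\cdots p_{m+j}. \tag{4.2}$$

These series converge uniformly in $m$, depend continuously on $\beta$, and satisfy

$$\zeta_{m-1}=1+p_m\zeta_m/\beta. \tag{4.3}$$

As $\beta\downarrow p_\infty$, the positivity of the infinite product gives $\zeta_0\to\infty$. Because $p_{-h}\cdots p_0<0$, it follows from (4.3) that $\zeta_{-h-1}\to-\infty$. As $\beta\to\infty$, we have $\zeta_{-h-1}\to1$. So we can fix $\beta>p_\infty$ with $\zeta_{-h-1}=\frac12$.

Solving (4.3) for $\zeta_m$ shows successively that $\zeta_{-h},\dots,\zeta_{-1}$ are negative. Further, $\zeta_m\ge1$ for $m<-h-1$ by (4.3), and for $m\ge0$ by (4.2). Thus $\zeta_m<0$ exactly for $-h\le m\le-1$, and $c_1:=\inf_m|\zeta_m|>0$.

Choose $J$ such that, for every $m$, all partial sums of (4.2) with at least $J$ terms differ from $\zeta_m$ by at most $c_1/2$.

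*Step 4: the problem.* For $n\ge n_0:=J+h$, define $z$ by

$$A(z_i(x))=x_i,\qquad B(z_i(x))=\beta^i+x_{i-1}\qquad(i=1,\dots,n),$$

where $x_0:=0$. Then $z$ is injective and $(1-\eta^2)\sum_iQ(\Delta z_i)=-(\Delta x_n)^2$. So $z\in\mathcal L(\lambda)$.

For $k\ge0$, let $x^k$ be the unique point with $z_i(x^k)\in\ell(w_{k+J-i})$ for all $i$. Write $m=k+J-i$, so that $x_i^k=p_mB(z_i(x^k))$. By induction on $i$, the number $\beta^{-i}B(z_i(x^k))$ is the sum of the first $i$ terms of the series for $\zeta_m$.

If $m\ge0$, this sum is at least $1$. If $m<0$, then $i>J$, so the sum has the sign of $\zeta_m$ and modulus at least $c_1/2$. Hence $z_i(x^k)$ is nonzero, and it lies in $E_+$ exactly for $-h\le m\le-1$. By (4.1), $x^k$ is a Newton sequence.

For $k\le n-n_0$, consider $i=k+n_0$. Then $m=-h$, so $z_i(x^k)=(0,t)$ with $t=B(z_i(x^k))/(1-\eta\lambda)<0$. This gives

$$\operatorname{res}(x^k)\ge\tfrac12c_1\beta^{k+n_0}.$$

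At $k=0$, the pairs with $i>n_0$ lie on the positive $t$-axis, and the other pairs do not depend on $n$. So $\operatorname{res}(x^0)$ is independent of $n$. Since $\beta>\alpha$, the theorem follows. ∎

Call $\alpha>0$ a *dimension-free rate* of $g$ on a class of problems if there is a constant $C$ such that $\operatorname{res}(x^k)\le C\alpha^k\operatorname{res}(x^0)$ for all problems of the class, all Newton sequences and all $k$.

**Corollary 4.2.** (*the optimal rate*)

(i) *The infimum of the dimension-free rates on $\mathcal L(\lambda)$, taken over all $g\in$ pNCP, equals $\lambda$.*

(ii) *The infimum of the dimension-free rates on the quadratic programs (2.4), taken over all symmetric $g\in$ pNCP, equals $(\kappa-1)/(\kappa+1)$.*

**Proof.** Theorem 3.3 gives the upper bounds as $\theta\downarrow\lambda$. A rate $\alpha'<\lambda$ would contradict Theorem 4.1 with $\alpha\in(\alpha',\lambda)$ and $k=n-n_0\to\infty$. For (ii), apply Lemma 2.3 to the problems of Theorem 4.1. ∎

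## 5 Cycles

Closing the chain of §4 to a ring shows that $g$ has to depend on the condition number.

**Theorem 5.1.** (*no function serves for all problems*) *Let $g\in$ pNCP, and let $n$ be sufficiently large.*

(i) *Some strongly monotone LCP of dimension $n$ has a Newton sequence of period $n$ which does not contain the solution. All its pairs lie in $E\setminus\{0\}$.*

(ii) *If $g$ is symmetric, such a sequence exists for a strictly convex quadratic program in $2n$ nonnegative variables.*

(iii) *If $g$ is $C^2$ near every point of $E\setminus\{0\}$, these cycles are attracting. Newton's method then fails on an open set of starting points.*

**Proof.** (i) By Lemma 2.2, the composition $\Phi_+\circ\Phi_-^{\,n-1}$ has a closed graph, and its values are nonempty intervals in $[0,\infty]$. By Kakutani's theorem it has a fixed point. So there is an $n$-periodic sequence of slopes with

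$$w_{m+1}\in\Phi_-(w_m)\quad(0\le m\le n-2),\qquad w_0\in\Phi_+(w_{n-1}).$$

All values of $\Phi_+$ lie in some bounded interval $[0,W]$, since the graph is compact and the value $\infty$ does not occur. Choose $d>0$ such that $w'\ge w+2d$ whenever $w\le W$ and $w'\in\Phi_-(w)$. Put

$$\mu=w_0+d,\qquad A=t+\mu s,\qquad B=t-\mu s .$$

The line $\ell(w_m)$ has the equation $A=p_mB$, where $p_m=(w_m-\mu)/(w_m+\mu)$, and $p_m=1$ if $w_m=\infty$. With $c=d/(2W+3d)$, we have

$$-1\le p_0\le-c,\qquad c\le p_m\le1\quad(1\le m\le n-1).$$

Moreover, $1-p_m\le2(W+d)/w_m$. By Lemma 2.2 (iii), the products $p_1\cdots p_j$ with $0\le j<n$ therefore have a lower bound $c_2>0$ which is independent of $n$.

For $\beta>1$ define $\zeta_m$ by (4.2). This sequence is $n$-periodic, and

$$\zeta_0=\frac{\sum_{j=0}^{n-1}\beta^{-j}p_1\cdots p_j}{1-\beta^{-n}p_1\cdots p_n},\qquad\zeta_{-2}=1+\frac{p_{-1}}\beta+\frac{p_{-1}p_0}{\beta^2}\,\zeta_0 .$$

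The denominator lies between $1$ and $2$. As $\beta\downarrow1$, the limit of $\zeta_0$ is thus at least $nc_2/2$, and the limit of $\zeta_{-2}$ is at most $2-c^2c_2n/2$. This is negative for large $n$.

Since $\zeta_{-2}\to1$ as $\beta\to\infty$, we can fix $\beta>1$ with $\zeta_{-2}=\frac12$. By (4.3) and periodicity, $\zeta_{n-1}<0$, while $\zeta_{n-2},\dots,\zeta_0$ are positive.

Define $z$, with indices modulo $n$, by

$$A(z_i(x))=x_i,\qquad B(z_i(x))=1+x_{i-1}/\beta .$$

Since $A^2-B^2=4\mu st$, we have $4\mu\langle\Delta u,\Delta v\rangle=(1-\beta^{-2})\|\Delta x\|^2$. So the problem is strongly monotone.

Put $x_i^k=p_{k-i}\zeta_{k-i}$. By (4.3), we have $B(z_i(x^k))=\zeta_{k-i}$. Hence $z_i(x^k)$ is a nonzero point of $\ell(w_{k-i})$, and it lies in $E_+$ exactly if $k-i\equiv-1$ modulo $n$. Thus $x^k$ is a Newton sequence of period $n$. For $i\equiv k$, the pair lies in $E_-$ on a line of finite slope, so $u_i(x^k)<0$.

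(ii) This follows from Lemma 2.3.

(iii) In the coordinate $1/(1+w)\in[0,1]$, both $\Phi_+$ and $\Phi_-$ are now $C^1$ functions. By (2.5), the derivative of $\Phi_-$ vanishes at $w=\infty$. By Lemma 2.2 (iii), this derivative has modulus at most $\frac12$ at all of $w_0,\dots,w_{n-2}$, apart from a number of exceptions which is bounded independently of $n$. For large $n$, the product of the derivatives over one period therefore has modulus less than $1$.

The solution of (2.2) depends continuously on the slopes, and all pairs of the cycle are nonzero. So small changes of the slopes do not alter which pairs lie in $E_-$ and which lie in $E_+$. Near the cycle, each slope thus follows its own one-dimensional iteration and converges to the periodic one.

Finally, a starting point near the cycle produces slopes near the periodic ones, since $Dg$ is continuous near $E\setminus\{0\}$. The same argument applies to the problem in (ii), whose additional pairs are mirror images of the original ones. ∎

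All three statements apply to the Fischer–Burmeister function. If $g$ has kinks in $E\setminus\{0\}$, the cycle in (i) may use convex combinations of limiting gradients, as (2.2) permits.

## References

[1] M. Aganagić, *Newton's method for linear complementarity problems*, Math. Programming **28** (1984), 349–362.

[2] A. Alphonse, P. Dvurechensky, I.P.A. Papadopoulos and C. Sirotenko, *LeAP-SSN: A semismooth Newton method with global convergence rates*, arXiv:2508.16468 (2025).

[3] N.F. Armijo, Y. Bello-Cruz and G. Haeser, *On the convergence of iterative schemes for solving a piecewise linear system of equations*, Linear Algebra Appl. **665** (2023), 291–314.

[4] J.G. Barrios, J.Y. Bello Cruz, O.P. Ferreira and S.Z. Németh, *A semi-smooth Newton method for a special piecewise linear system with application to positively constrained convex quadratic programming*, J. Comput. Appl. Math. **301** (2016), 91–100.

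[5] I. Ben Gharbia and J.Ch. Gilbert, *Nonconvergence of the plain Newton-min algorithm for linear complementarity problems with a P-matrix*, Math. Programming **134** (2012), 349–364.

[6] R.W. Cottle, J.-S. Pang and R.E. Stone, The Linear Complementarity Problem, Academic Press, Boston 1992.

[7] F.E. Curtis, Z. Han and D.P. Robinson, *A globally convergent primal-dual active-set framework for large-scale convex quadratic optimization*, Comput. Optim. Appl. **60** (2015), 311–341.

[8] T. De Luca, F. Facchinei and C. Kanzow, *A semismooth equation approach to the solution of nonlinear complementarity problems*, Math. Programming **75** (1996), 407–439.

[9] A. Fischer, *A special Newton-type optimization method*, Optimization **24** (1992), 269–284.

[10] A. Fischer and C. Kanzow, *On finite termination of an iterative method for linear complementarity problems*, Math. Programming **74** (1996), 279–292.

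[11] A. Griewank, J.-U. Bernt, M. Radons and T. Streubel, *Solving piecewise linear equations in abs-normal form*, arXiv:1701.00753.

[12] R. Gu and B. Gao, *A random active set method for strictly convex quadratic problem with simple bounds*, arXiv:2111.13941 (2021).

[13] M. Hintermüller, K. Ito and K. Kunisch, *The primal-dual active set strategy as a semismooth Newton method*, SIAM J. Optim. **13** (2003), 865–888.

[14] B. Kummer, *Generalized Newton and NCP-methods: convergence, regularity, actions*, Discuss. Math. Differential Inclusions, Control and Optimization **20** (2000), 209–244.

[15] K. Kunisch and F. Rendl, *An infeasible active set method for quadratic problems with simple bounds*, SIAM J. Optim. **14** (2003), 35–52.

[16] L. Lessard, B. Recht and A. Packard, *Analysis and design of optimization algorithms via integral quadratic constraints*, SIAM J. Optim. **26** (2016), 57–95.

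[17] Yu. Nesterov, Introductory Lectures on Convex Optimization, Kluwer, Boston 2004.

[18] M. Radons and S.M. Rump, *Convergence results for some piecewise linear solvers*, arXiv:2012.02520 (2020).

[19] D. Wachsmuth, *A globalized inexact semismooth Newton method for strongly convex optimal control problems*, J. Nonsmooth Anal. Optim. **6** (2026), 15574.

[20] J.C. Willems, *Dissipative dynamical systems, Part I: General theory*, Arch. Rational Mech. Anal. **45** (1972), 321–351.
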